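\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\seg}[1]{\overline{#1}}
\newcommand{\dg}{^{\circ}}

\title{Exact Separation Bounds for Unlabeled Multi-Robot\\ Motion Planning in Simple Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ interchangeable unit-disc robots that must travel from start positions to target positions in a simple polygon with $n$ edges, where every component of the free space contains as many starts as targets. Suppose that any two starts, and any two targets, are at distance at least $\mu$, and that every start is at distance at least $\beta$ from every target. We determine all pairs $(\mu,\beta)$ that guarantee a solution. They are exactly those with
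\[
\mu\ge 4 \text{ and } \beta\ge\sqrt{10}, \qquad\text{or}\qquad \mu\ge 2\sqrt5 \text{ and } \beta\ge 3 .
\]
For these pairs we compute a motion plan with at most three moves per robot in time $O(m(m+n)\log^2(m+n))$.

This corrects a theorem of Banyassady et al.\ (SoCG 2022), according to which $\mu=4$ and $\beta=3$ suffice. We give an unsolvable instance with two robots in a $20$-gon, a connected free space, $\mu>4.29$ and $\beta>3.04$. We also prove that if all positions lie in one free space component, then $\mu\ge 8/\sqrt3\approx4.619$ suffices with no condition on $\beta$, whereas no value below $2\sqrt5\approx4.472$ does.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Robots that share a floor, as they do in an automated warehouse, have to keep out of each other's way. In multi-robot motion planning (MRMP) we look for continuous motions that take the robots from given start positions to given target positions without any collision. We study the \emph{unlabeled} problem, in which any robot may serve any target, for unit discs in a simple polygon.

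Since MRMP is hard in general, it is useful to have simple conditions under which a plan is certain to exist and can be found quickly. The most natural condition is that the positions are not too crowded. Following Banyassady et al.~\cite{banyassady}, we measure this by two numbers. The \emph{monochromatic separation} $\mu$ is a lower bound on the distance between two starts and between two targets. The \emph{bichromatic separation} $\beta$ is a lower bound on the distance between a start and a target. A robot cannot leave its component of the free space, so we always assume that the instance is \emph{balanced}: each component holds equally many starts and targets. In this paper we determine which pairs $(\mu,\beta)$ make every balanced instance solvable.

\paragraph{Related work.}
Labeled MRMP is PSPACE-hard for rectangles in a rectangle~\cite{hopcroft}, and strongly NP-hard for discs of various radii in a simple polygon~\cite{spirakis}. The unlabeled problem is PSPACE-hard for unit squares among polygonal obstacles~\cite{solovey-hardness}. Abrahamsen et al.~\cite{abrahamsen} extended this to unit squares in a simple polygon and to unit discs in a polygon with holes.

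On the positive side, Adler, de Berg, Halperin and Solovey~\cite{adler} proved that $\mu=\beta=4$ guarantees a solution in a simple polygon, and they compute one in $O(n\log n+mn+m^2)$ time. Banyassady et al.~\cite{banyassady} showed that $\mu\ge4$ and $\beta\ge3$ are both necessary. Their main theorem states that these two conditions together are sufficient, and a second theorem states that $\mu\ge4$ alone is sufficient when the free space is connected. Both statements are quoted as the state of the art in recent work~\cite{farhana}. As we show below, neither holds. The best valid guarantee of this kind that we know of is therefore $\mu=\beta=4$.

Another line of work assumes extra room between the positions and the obstacles. Solovey, Yu, Zamir and Halperin~\cite{solovey-optimal} obtain nearly shortest plans when $\mu=\beta=4$ and all positions are at distance at least $\sqrt5$ from the obstacles. Farhana, Filtser and Goldshtein~\cite{farhana} give trade-offs between the two kinds of distance, for example separation about $3.291$ with obstacle distance about $1.354$. Agarwal, Geft, Halperin and Taylor~\cite{agarwal} treat labeled robots that have an obstacle-free disc of radius $2$ available at each position. We make no assumption of this type; our robots may start and end in contact with the walls.

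\paragraph{Contributions.}
We prove that every balanced instance in a simple polygon with separations $\mu$ and $\beta$ is solvable if and only if one of the following holds (Theorem~\ref{thm:main}):
\begin{itemize}
\item[(I)] $\mu\ge4$ and $\beta\ge\sqrt{10}\approx3.162$;
\item[(II)] $\mu\ge2\sqrt5\approx4.472$ and $\beta\ge3$.
\end{itemize}
In particular, the bichromatic separation in the theorem of Adler et al.\ can be lowered from $4$ to $\sqrt{10}$, and no further. Under (I) or (II) our algorithm moves one robot at a time, and each robot at most three times. It takes $O(m(m+n)\log^2(m+n))$ time, which is within a polylogarithmic factor of the bound in~\cite{adler}.

Section~\ref{sec:definitions} fixes the notation, and Section~\ref{sec:bounds} proves necessity. The new construction there is a square room with four pockets, in which a robot in any pocket closes the entrance of a neighboring pocket. It is unsolvable, and its separations approach $\mu=2\sqrt5$ and $\beta=\sqrt{10}$ simultaneously.

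In Section~\ref{sec:single} we treat positions that lie in one free space component. We show that a plan exists unless there is a cyclic pattern of obstructions, which we call a \emph{pinwheel}. We then rule out pinwheels under (I), under (II), and under
\begin{itemize}
\item[(III)] $\mu\ge8/\sqrt3\approx4.619$, with $\beta\ge0$ arbitrary.
\end{itemize}
Section~\ref{sec:multiple} extends the result to several components under (I) or (II). There we use an idea from~\cite{banyassady}: a start and a target at distance at least $3$ cannot both block another component through the same narrow passage. We prove the form of this statement that we need, and none of our proofs depends on a result of~\cite{banyassady}.

\section{Definitions and notation}
\label{sec:definitions}

We write $|pq|$ for the distance between $p$ and $q$, $\seg{pq}$ for the segment joining them, and $\D_r(p)$ for the open disc with center $p$ and radius $r$. The \emph{workspace} $\W$ is a simple polygon with $n$ edges, and the \emph{obstacle space} $\Ob$ is the closure of its complement. Robots are open unit discs. A point is \emph{free} if its distance from $\Ob$ is at least $1$, and the free points form the \emph{free space} $\F$. As in~\cite{banyassady}, the \emph{aura} of a point $x$ is $\D_2(x)$. Two robots collide exactly when the center of one lies in the aura of the other.

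\paragraph{The motion-planning problem.}
An instance consists of $\Ob$ and two sets $S,T\subset\F$ of $m$ \emph{starts} and $m$ \emph{targets}, together called \emph{positions}. A start and a target count as different positions even if they coincide as points. A \emph{solution} is a continuous collision-free motion of $m$ robots in $\F$ that begins on $S$ and ends on $T$. A \emph{move} is a motion of one robot, from one position to another, while all other robots rest. The instance is \emph{$(\mu,\beta)$-separated} if positions of the same type are at least $\mu$ apart and positions of different types are at least $\beta$ apart.

\paragraph{General obstacle spaces.}
In Section~\ref{sec:multiple} we add resting robots to the obstacle space. In our positive results, $\Ob$ may therefore be any closed, connected, semi-algebraic set with bounded complement. The sets we derive from it are semi-algebraic too. Hence they have finitely many components, and points in one component are joined by a semi-algebraic path. All paths in Sections~\ref{sec:single} and~\ref{sec:multiple} are taken to be semi-algebraic.

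Running times refer to the real RAM. Within a bounding box, every obstacle space that our algorithm meets consists of $O(m+n)$ non-overlapping triangles, segments and unit discs. By Kedem et al.~\cite{kedem}, the free space of a disc among such obstacles has complexity $O(m+n)$. It can be computed, together with a path between two given points of one component, in $O((m+n)\log^2(m+n))$ time.

\medskip
We close this section with some basic properties. The first follows from the triangle inequality.

\begin{observation}\label{obs:segments}
A segment of length less than $2$ between two free points avoids $\Ob$. A segment of length less than $2$ between two points of $\Ob$ contains no free point. If $k\in\Ob$ and $|ky|<3$, then every free point of $\seg{ky}$ lies in $\D_2(y)$.
\end{observation}

\begin{lemma}\label{lem:discs}
Consider two points $p,p'$ and a family of open discs of radius $1$ or $2$, none of which contains $p$ or $p'$. Then at least one of the following holds.
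\begin{itemize}
\item[(i)] Some path from $p$ to $p'$ in the closed disc with diameter $\seg{pp'}$ avoids all discs of the family.
\item[(ii)] Two discs of the family intersect, and the segment between their centers meets $\seg{pp'}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $p=(0,0)$ and $p'=(\ell,0)$, where we may assume $\ell>0$. Call a disc \emph{upper} if its center lies on or above the horizontal axis, and \emph{lower} otherwise. For $0\le\xi\le\ell$, let $f^-(\xi)$ be the infimum of $0$ and of all $\eta$ such that $(\xi,\eta)$ lies in an upper disc. Let $f^+(\xi)$ be the corresponding supremum for the lower discs. Both functions vanish at $0$ and $\ell$, and both are continuous, being envelopes of equicontinuous families.

If a disc meets $\seg{pp'}$, its chord on the axis is contained in $\seg{pp'}$. The cap that this chord cuts off, away from the center, lies in the disc that has the chord as a diameter. So both graphs lie in the closed disc with diameter $\seg{pp'}$.

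Suppose that no upper disc meets a lower disc in the strip $0\le\xi\le\ell$. Then for each $\xi$ at most one of $f^-(\xi)$ and $f^+(\xi)$ is nonzero. If both vanish, $(\xi,0)$ lies in no disc. If $f^-(\xi)<0$, then $(\xi,f^-(\xi))$ lies in no upper disc. It lies in no lower disc either, since it is a limit of points of upper discs in the strip. The case $f^+(\xi)>0$ is symmetric. Hence the graph of $f^-+f^+$ satisfies (i).

Now suppose that an upper disc $U$ and a lower disc $U'$ meet in the strip. The vertical projection of a point of $U\cap U'$ to the axis lies in $U\cup U'$, because projecting does not increase the distance to the center on the other side. The projection of $U\cap U'$ is thus an interval that meets $\seg{pp'}$ and avoids $p$ and $p'$, so it is contained in $\seg{pp'}$. Take $z\in U\cap U'$ on the segment between the centers, and follow this segment from $z$ to the axis. We move towards the center on the other side, so our projection stays in the disc with that center and cannot pass $p$ or $p'$. We therefore reach the axis in $\seg{pp'}$, which gives (ii).
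\end{proof}

A \emph{door} is an open segment of length less than $2$ that avoids $\Ob$ and has both endpoints in $\Ob$. Every component of $\R^2\setminus\Ob$ is simply connected, so a door cuts the component containing it into exactly two parts. These are the \emph{sides} of the door; we add all other components of $\R^2\setminus\Ob$ to one of them. A path that avoids $\Ob$ can change sides only through the door. Since a door contains no free point, each component of $\F$ lies on one side.

\begin{lemma}\label{lem:door}
Let $p,p'$ be free points with $|pp'|<2$. If $\seg{pp'}$ meets a segment of length less than $2$ with both endpoints in $\Ob$, then $p$ and $p'$ lie on different sides of some door. Otherwise a free path joins them in the closed disc with diameter $\seg{pp'}$.
\end{lemma}
\begin{proof}
In the first case the meeting point is not in $\Ob$, so it lies on a door contained in the second segment. By Observation~\ref{obs:segments}, neither this door nor $\seg{pp'}$ contains an endpoint of the other. Thus $\seg{pp'}$ crosses the door transversally. In the second case apply Lemma~\ref{lem:discs} to the unit discs centered in $\Ob$.
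\end{proof}

In particular, $\D_2(x)\cap F$ is connected whenever $x$ lies in the component $F$ of $\F$. For polygons this was shown in~\cite{adler}.

\section{Necessary separation bounds}
\label{sec:bounds}

We give three families of unsolvable balanced instances. Together they cover all pairs $(\mu,\beta)$ that satisfy neither (I) nor (II). The proofs allow arbitrary continuous and simultaneous motions. We begin with the new family.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.05]
\foreach \r in {0,180}{\begin{scope}[rotate=\r]
  \fill[green!25] (1.985,-0.826) circle (1);\end{scope}}
\foreach \r in {90,270}{\begin{scope}[rotate=\r]
  \fill[violet!20] (1.985,-0.826) circle (1);\end{scope}}
\fill[gray!45] (1,0) arc (270:180:1) arc (0:-90:1) arc (90:0:1) arc (180:90:1);
\draw[dotted] (-1,-1) rectangle (1,1);
\foreach \r in {0,90,180,270}{\begin{scope}[rotate=\r]
  \filldraw[gray!70] (1.985,-0.826) -- (1.922,-0.468) -- (1.364,0) -- (1,0) arc (90:10:1);
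  \draw[thick] (1,-1) -- (1.174,-1.985) -- (3.143,-1.638) -- (2.843,0.064) -- (1.728,1) -- (1,1);
  \fill (1.985,-0.826) circle (1.5pt);
  \fill (1,0) circle (1.2pt);
\end{scope}}
\node at (2.3,-1.05) {$x_0$}; \node at (1.05,2.3) {$x_1$};
\node at (-2.3,1.05) {$x_2$}; \node at (-1.05,-2.3) {$x_3$};
\node at (1.25,0.27) {$g_0$}; \node at (-0.27,1.25) {$g_1$};
\node at (-1.25,-0.27) {$g_2$}; \node at (0.27,-1.25) {$g_3$};
\node at (0.8,-0.78) {$k$}; \node at (0,0) {$C$};
\end{tikzpicture}
\caption{An unsolvable instance in a $20$-gon. The starts are $x_0,x_2$, the targets are $x_1,x_3$, and the free space is gray. A robot anywhere in the pocket of $x_i$ prevents the other robot from passing $g_{i-1}$.}
\label{fig:pinwheel}
\end{figure}

\begin{lemma}\label{lem:counterexample}
For all $\mu<2\sqrt5$ and $\beta<\sqrt{10}$ there is an unsolvable $(\mu,\beta)$-separated instance with two robots in a simple polygon whose free space is connected. For $\mu=4.29$ and $\beta=3.04$, a polygon with $20$ edges suffices.
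\end{lemma}
\begin{proof}
See Figure~\ref{fig:pinwheel}. Write $e(\varphi)=(\cos\varphi,\sin\varphi)$. Fix an angle $0<\delta\le10\dg$ and an integer $\ell\ge2$. Put $k=(1,-1)$, $v=(\sin\delta,-\cos\delta)$, and $\varphi_j=\delta+j(90\dg-\delta)/\ell$ for $0\le j\le\ell$. Define the convex polygons
\begin{align*}
P_0&=k+\{q\in\R^2: q_1\ge0,\ q\cdot e(\delta)\ge0,\ q\cdot v\le1,\ q\cdot e(\varphi_j)\le2\text{ for all }j\},\\
K&=k+\{q\in\R^2: q_1\ge0,\ q\cdot v\le0,\ q\cdot e(\varphi_j)\le1\text{ for all }j\}.
\end{align*}
The \emph{pocket} $P_0$ lies in the quadrant $[1,\infty)\times(-\infty,1]$, and it meets the vertical line through $k$ exactly in the right side of the square $[-1,1]^2$. We call its other $\ell+3$ edges \emph{walls}. Let $g_0=(1,0)$ and $x_0=k+e(\delta)$. Rotating by $i\cdot90\dg$ about the origin gives $P_i$, $g_i$ and $x_i$, with indices modulo $4$. The union $\W$ of the square and the four pockets is a simple polygon with $4(\ell+3)$ edges. Let $S=\{x_0,x_2\}$ and $T=\{x_1,x_3\}$.

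\emph{Separation.} We have $|x_i|^2=3+2\cos\delta-2\sin\delta$, which tends to $5$ as $\delta\to0$. The two separations are $2|x_0|$ and $\sqrt2\,|x_0|$, so they tend to $2\sqrt5$ and $\sqrt{10}$. For $\delta=10\dg$ they exceed $4.29$ and $3.04$.

\emph{The free space.} We claim that the free part of $P_0$ is $R_0=K\setminus\D_1(k)$. The directions $v$ and $e(\varphi_j)$ have nonnegative first coordinate, so a ray in one of these directions leaves $P_0$ through a wall. Hence every free point of $P_0$ lies in $K$, and thus in $R_0$. Conversely, let $p\in R_0$. The point nearest to $p$ on the wall from $k$ to $k+v$ is $k$. The other walls of $P_0$ are at distance at least $1$ by the definition of $K$. Finally, $p$ is at distance at least $1$ from the three quadrants that contain the other pockets. This proves the claim. Let $R_i$ be the rotated copies of $R_0$.

The free part of the square is the set $C$ obtained by removing the open unit discs around its corners. Indeed, for $p\in C$, the part of $\D_1(p)$ beyond a side of the square lies in $\D_1(g_i)$ for the midpoint $g_i$ of that side, and $g_i$ is free. The sets $C,R_0,\dots,R_3$ are closed and connected, the $R_i$ are pairwise disjoint, and $R_i\cap C=\{g_i\}$. So $\F$ is connected. Since $C$ lies in the convex hull of the $g_i$, two robots fit in $C$ only at opposite points $g_i,g_{i+2}$.

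As $\ell$ grows, $K$ converges to the sector of the unit disc around $k$ between the directions $\delta$ and $90\dg$. This sector lies within distance $2\cos(\delta/2)<2$ of $g_3=k-(1,0)$, and within distance $\sqrt2$ of $g_0$. So for large $\ell$,
\begin{equation}\label{eq:block}
R_i\subset\D_2(g_i)\cap\D_2(g_{i-1})\qquad\text{for all }i.
\end{equation}
For $\delta=10\dg$ we can take $\ell=2$. The vertices of $K-k$ are then $0$, $e(10\dg)$, $e(30\dg)/\cos20\dg$, $e(70\dg)/\cos20\dg$ and $e(90\dg)$. Their squared distances from $(-1,0)$ are at most $1$, $3.97$, $3.98$, $2.87$ and $2$, and those from $(0,1)$ are all below $2$.

\emph{Unsolvability.} Let $\Omega$ be the set of collision-free pairs in
\[
\bigl(R_0\times(R_1\cup C\cup R_2)\bigr)\ \cup\ \bigl((R_3\cup C\cup R_0)\times R_2\bigr).
\]
It contains $(x_0,x_2)$, but neither $(x_1,x_3)$ nor $(x_3,x_1)$. It is closed, so it suffices to show that it is also open in the space of collision-free pairs. By symmetry, consider a pair $(p,p')\in\Omega$ in the first product. By~\eqref{eq:block} we have $p'\ne g_0,g_3$, so $R_1\cup C\cup R_2$ is a neighborhood of $p'$ in $\F$. If $p\neq g_0$, the first product is therefore a neighborhood of $(p,p')$.

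If $p=g_0$, then $p'\notin R_1$ by~\eqref{eq:block}, and $p'\notin C\setminus\{g_2\}$. So $p'\in R_2$, and the second product is a neighborhood of $(p,p')$ unless $p'=g_2$. Finally, a collision-free pair near $(g_0,g_2)$ lies in $(R_0\cup C)\times(C\cup R_2)$, and it lies in $C\times C$ only if it equals $(g_0,g_2)$. So it belongs to $\Omega$ as well.
\end{proof}

Lemma~\ref{lem:counterexample} contradicts both sufficiency theorems of~\cite{banyassady}. The step that fails is case~(iii) in the construction of guaranteed edges (Section~4.2 of the full version). There, a start whose way out is covered by the aura of a target is joined to that target, and it is inferred that some path between the two meets no third aura. In our instance the way out of $x_0$ passes $g_0$, which lies in the aura of $x_1$. But every path from $x_0$ to $x_1$ also passes $g_1$, which lies in the aura of $x_2$.

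The two lower bounds of~\cite{banyassady} are not affected. We need them with the other separation arbitrarily large, so we include proofs that follow the constructions of that paper. In both, $o$ is the origin and $\delta>0$ is small.

\begin{lemma}\label{lem:mu}
For every $\mu<4$ and every $\beta$ there is an unsolvable $(\mu,\beta)$-separated instance in a simple polygon with all positions in one free space component.
\end{lemma}
\begin{proof}
Let $k^\pm=(\pm1,0)$. The starts are $s^\pm=(\pm(1+\cos\delta),\sin\delta)$, and their distance tends to $4$ as $\delta\to0$. Since $\rho=|os^\pm|<2$, there is a convex polygon $\Pi$ with $\D_{1+\rho}(o)\subset\Pi\subset\D_3(o)$. Let $Z=[-1,1]\times[-h,0]$ be a long corridor. Obtain $\W$ from $\Pi\cup Z$ by removing the two open wedges with apex $k^\pm$ between the directions $(0,-1)$ and $(\pm\sin\delta,-\cos\delta)$. Place two targets on the axis of $Z$, far from each other and from both ends. The upper unit arcs around $k^\pm$ from $s^\pm$ to $o$ are free, and so is the axis down to the targets.

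A robot can enter $Z$ only at $o$. A free point $p\notin Z$ lies in $\D_2(o)$, because the ray from $p$ pointing away from $o$ avoids $Z$ and leaves $\Pi$ inside $\D_3(o)$. So the first robot to reach $o$ collides with the other one.
\end{proof}

\begin{lemma}\label{lem:beta}
For every $\beta<3$ and every $\mu$ there is an unsolvable balanced $(\mu,\beta)$-separated instance in a simple polygon.
\end{lemma}
\begin{proof}
Write $f(\psi)=(\sin\psi,\cos\psi)$ and $\eta=30\dg-\delta$. Let $k^\pm=2f(\pm\eta)$ and $x^\pm=k^\pm+f(\pm(\eta-\delta))$. Since $\rho=|ox^\pm|<3$, there is a convex polygon $\Pi$ with $\D_{1+\rho}(o)\subset\Pi\subset\D_4(o)$. The \emph{room} is the part of $\Pi$ above the chain formed by $\seg{k^-k^+}$ and the rays from $k^\pm$ in the directions $f(\pm(\eta-\delta+90\dg))$. Let $\W$ be the union of the room, the triangle $ok^-k^+$, and two long rectangles erected outwards on the sides $\seg{ok^\pm}$ of this triangle.

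The first start and target are $x^-$ and $x^+$, whose distance tends to $3$ as $\delta\to0$. They are joined by two free unit arcs around $k^-$ and $k^+$ that meet on the vertical axis. The second start and target lie far out on the axes of the two rectangles. They are joined by these axes and a free unit arc around $o$. Since $|k^-k^+|<2$, no robot enters or leaves the room.

While the first robot is in the closed cone $k^-ok^+$, it lies in $\D_3(o)$, because the ray pointing away from $o$ leaves $\W$ inside $\D_4(o)$. A free point of the room on the boundary of the cone would be at distance at least $3$ from $o$. So the first robot never leaves the cone. The second robot has to cross the cone inside the triangle. At some moment both robots therefore lie on one ray from $o$, at distances in $[1,3)$ from $o$, and they collide.
\end{proof}

\section{A single free space component}
\label{sec:single}

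Throughout this section $\mu\ge4$, and all positions lie in one component $F$ of $\F$. We define a relation that records which positions stand in the way of which others. We prove that it is acyclic under each of (I), (II) and (III), and we then turn this into a motion plan.

\subsection{Preliminaries}

\paragraph{The overlap graph.}
For a position $x$ let $A(x)=\D_2(x)\cap F$. This set is open in $F$, and it is connected by Lemma~\ref{lem:door}. The \emph{overlap graph} $G$ has the positions as vertices. It has an edge $xy$ whenever the \emph{lens} $L(xy)=A(x)\cap A(y)$ is nonempty. Auras of positions of the same type are disjoint. Hence every edge joins a start to a target, and different edges have disjoint lenses.

Edges are shorter than $4$, while two neighbors of a vertex are at least $4$ apart. So any two edges at a vertex form an angle greater than $60\dg$, and all degrees are at most~$5$.

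\begin{lemma}\label{lem:lens}
Every lens is connected.
\end{lemma}
\begin{proof}
The non-free points form the union of the open unit discs centered in $\Ob$, which is connected. Every component of $\F$ meets the closure of this union, so $\R^2\setminus F$ is connected. The complement of $\D_2(x)\cup\D_2(y)$ is connected as well, and the two complements intersect. Hence $U=A(x)\cup A(y)$ is a bounded semi-algebraic set with connected complement, and so $H_1(U)=0$. Since $A(x)$ and $A(y)$ are connected and open in $U$, the Mayer--Vietoris sequence shows that their intersection is connected.
\end{proof}

\paragraph{Precedence.}
For two different edges $xy$ and $xz$ with a common endpoint $x$, we write $xy\prec xz$ if every path in $A(x)$ from $x$ to $L(xz)$ meets $L(xy)$. Informally, a robot at $y$ is in the way of a robot that leaves $x$ for $z$.

\begin{lemma}\label{lem:order}
On the edges at a fixed vertex $x$, the relation $\prec$ is a strict partial order.
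\end{lemma}
\begin{proof}
Take a path in $A(x)$ from $x$ to $L(xy)\cup L(xz)$. It spends finitely many time intervals in this union. During the first of them it is in only one of the two lenses, since they are disjoint and open in $F$. So $xy\prec xz$ and $xz\prec xy$ cannot both hold. Transitivity follows by passing to initial parts of paths.
\end{proof}

The next lemma shows that positions which are not in the way individually are not in the way jointly. It also shows that a precedence $xy\prec xz$ with $|xy|\ge2$ is caused by a single obstacle point.

\begin{lemma}\label{lem:witness}
Let $xz$ be an edge of $G$.
\begin{itemize}
\item[(a)] For every $p\in L(xz)$ there is a path in $A(x)$ from $x$ to $p$ that meets the aura of a position $y\ne x,z$ only if $xy$ is an edge and $xy\prec xz$.
\item[(b)] If $xy\prec xz$ and $|xy|\ge2$, then there is a point $k\in\Ob$ with $|ky|<3$ such that $\seg{ky}$ contains a point of $L(xy)$ and, for every $p\in L(xz)$, crosses $\seg{xp}$ transversally at a point interior to both segments.
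\end{itemize}
\end{lemma}
\begin{proof}
Fix $p\in L(xz)$, and let $y\neq z$ be a neighbor of $x$ with $|xy|\ge2$. Call $k\in\Ob$ a \emph{witness} for $y$ if $|ky|<3$ and $\seg{ky}$ meets $\seg{xp}$.

Suppose that $k$ is a witness, and let $r\in A(x)\setminus\seg{ky}$. Neither of the segments $\seg{xr}$ and $\seg{ky}$ contains an endpoint of the other. For $k$ and $x$ this follows from Observation~\ref{obs:segments}, and for $y$ from $|xr|<2\le|xy|$. So if the segments meet, they cross transversally at an interior point of both. The property that they meet is therefore both open and closed in $r$, and it is constant on each component of $A(x)\setminus\seg{ky}$.

The property holds for $r=p$ and fails for $r=x$. The lens $L(xz)$ is connected, and it avoids $\seg{ky}$ because its points are free and lie outside $\D_2(y)$. So the property holds on all of $L(xz)$, and every path in $A(x)$ from $x$ to $L(xz)$ meets $\seg{ky}$. By Observation~\ref{obs:segments} it does so at a point of $L(xy)$. Thus $xy\prec xz$, and $k$ has the properties in (b).

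Now let $Y$ be the set of neighbors $y\ne z$ of $x$ with $|xy|\ge2$ that have no witness. Apply Lemma~\ref{lem:discs} to $x$ and $p$, with the unit discs centered in $\Ob$ and the auras of $Y$. Alternative (ii) is impossible: for two unit discs by Lemma~\ref{lem:door}, for two auras because they are disjoint, and for a unit disc and an aura by the choice of $Y$. We obtain a path in $A(x)$ from $x$ to $p$ that avoids all auras of $Y$. In particular, no $y\in Y$ satisfies $xy\prec xz$, which proves (b).

Any other position $y\ne x,z$ whose aura meets this path is a neighbor of $x$. Either it has a witness, or $|xy|<2$ and so $x\in L(xy)$. In both cases $xy\prec xz$, which proves (a).
\end{proof}

\subsection{Pinwheels}

Suppose that $\prec$ has a directed cycle on the edges of $G$, and take a shortest one. By Lemma~\ref{lem:order}, each edge of this cycle shares one endpoint with its predecessor and the other endpoint with its successor. We obtain a closed walk $x_1,\dots,x_N$ in $G$ with distinct edges such that
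\[
x_ix_{i+1}\prec x_{i-1}x_i\qquad\text{for all $i$ modulo $N$}.
\]
We call such a walk a \emph{pinwheel}. Its length $N$ is even and at least $4$, and $|x_{i-1}x_{i+1}|\ge\mu$. Let $d_i=|x_ix_{i+1}|$. An edge shorter than $2$ has both endpoints in its own lens, so no edge precedes it. Hence $2\le d_i<4$ for all $i$.

We first attach a triangle to each edge of a pinwheel; see Figure~\ref{fig:triangle}. After this step the obstacles play no further role.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.35]
\fill[gray!20] (1.1,-0.1) -- (0,0.189) -- (0,2.6) -- cycle;
\draw[dashed] (1.1,-0.1) -- (0,2.6);
\draw (0,2.6) -- (0,-0.35);
\draw (1.1,-0.1) -- (-1.78,0.658);
\foreach \p in {(1.1,-0.1),(0,2.6),(0,-0.35),(-1.78,0.658),(-0.8,0.4),(0,0.189),(0,0.68)}
  \fill \p circle (1.1pt);
\node[right] at (1.1,-0.1) {$x_i$};
\node[above] at (0,2.6) {$x_{i+1}$};
\node[below] at (0,-0.35) {$k_i$};
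\node[left] at (-1.78,0.658) {$k_{i-1}$};
\node[below] at (-0.9,0.38) {$p_{i-1}$};
\node[below left] at (0,0.189) {$c_i$};
\node[left] at (0,0.72) {$p_i$};
\node[left] at (0,1.5) {$a_i$};
\node[below] at (0.55,0.03) {$b_i$};
\node[right] at (0.58,1.3) {$d_i$};
\end{tikzpicture}
\caption{The triangle of the edge $x_ix_{i+1}$. Its angles at $x_i$, $x_{i+1}$ and $c_i$ are $\theta_i$, $\alpha_i$ and $\gamma_i$.}
\label{fig:triangle}
\end{figure}

\begin{lemma}\label{lem:triangles}
For every pinwheel there are unit vectors $u_i$, numbers $a_i,b_i$ and points $c_i$, indexed modulo $N$, such that $c_i=x_i+b_iu_i=x_{i+1}+a_iu_{i+1}$, the triangle $x_ic_ix_{i+1}$ is nondegenerate, and
\begin{equation}\label{eq:ab}
0<b_i<a_i,\qquad a_i+|1-b_i|<3 .
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:witness}(b) to $x_ix_{i+1}\prec x_ix_{i-1}$. It gives a point $k_i\in\Ob$ and a point $p_i\in L(x_ix_{i+1})$ on $\seg{k_ix_{i+1}}$. Since $p_{i-1}\in L(x_{i-1}x_i)$, the segment $\seg{k_ix_{i+1}}$ crosses $\seg{x_ip_{i-1}}$ transversally at an interior point $c_i$. Let $u_i$ be the direction from $x_i$ to $p_{i-1}$, which is also the direction from $x_i$ to $k_{i-1}$. Put $b_i=|x_ic_i|$ and $a_i=|x_{i+1}c_i|$. It remains to prove~\eqref{eq:ab}.

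The point $p_{i-1}$ lies in the aura of $x_i$ and outside that of $x_{i+1}$. Hence
\[
a_i+|c_ip_{i-1}|\ \ge\ 2\ >\ b_i+|c_ip_{i-1}|,
\]
and so $a_i>b_i$. Since $x_i$ is free, $|c_ik_i|\ge1-b_i$. Since $p_{i-1}$ is free, $|c_ik_i|\ge1-|c_ip_{i-1}|>b_i-1$. Finally, $a_i+|c_ik_i|=|k_ix_{i+1}|<3$.
\end{proof}

Let $\theta_i$, $\alpha_i$ and $\gamma_i$ be the angles of the $i$th triangle at $x_i$, $x_{i+1}$ and $c_i$. By~\eqref{eq:ab} we have $\alpha_i<\theta_i$, and $(a_i,b_i)$ lies in the interior of the quadrilateral
\[
\Delta=\operatorname{conv}\{(0,0),\,(2,0),\,(3,1),\,(2,2)\}.
\]
The strictly convex function $a^2+b^2-2ab\cos\gamma_i$ takes the values $0$, $4$, $10-6\cos\gamma_i$ and $8-8\cos\gamma_i$ at the vertices of $\Delta$. The third is the largest, so
\begin{equation}\label{eq:gamma}
d_i^2<10-6\cos\gamma_i .
\end{equation}
Thus $\gamma_i>90\dg$ under (I), and $\gamma_i>\arccos(1/6)>80\dg$ under (II). The next lemma bounds the monochromatic separation of a pinwheel.

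\begin{lemma}\label{lem:mean}
Let $q=\frac1N\sum_i d_i^2$ be the mean squared edge length of a pinwheel. Then $3\mu^2<q(16-q)$.
\end{lemma}
\begin{proof}
From $\alpha_i<\theta_i$ and $\alpha_i+\theta_i<180\dg$ we get $\cos\alpha_i>|\cos\theta_i|$. Together with $d_i=b_i\cos\theta_i+a_i\cos\alpha_i$ and~\eqref{eq:ab}, this gives
\[
\cos\theta_i+3\cos\alpha_i-d_i=(1-b_i)\cos\theta_i+(3-a_i)\cos\alpha_i>0 .
\]
Let $v_i=x_{i+1}-x_i$. Then $v_i\cdot u_i=d_i\cos\theta_i$ and $v_i\cdot u_{i+1}=-d_i\cos\alpha_i$, so $d_i^2<v_i\cdot u_i-3v_i\cdot u_{i+1}$. Summing around the pinwheel yields
\[
Nq<\sum_i u_i\cdot(v_i-3v_{i-1})\le\sum_i|v_i-3v_{i-1}| .
\]
Since $|v_i+v_{i-1}|=|x_{i-1}x_{i+1}|\ge\mu$, we have
\[
|v_i-3v_{i-1}|^2=4d_i^2+12d_{i-1}^2-3|v_i+v_{i-1}|^2\le4d_i^2+12d_{i-1}^2-3\mu^2 .
\]
The Cauchy--Schwarz inequality now gives $q^2<16q-3\mu^2$.
\end{proof}

Under (I) or (II) we can say more: a pinwheel runs once around a convex face of $G$.

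\begin{lemma}\label{lem:face}
Under (I) or (II), every pinwheel satisfies $\sum_i\gamma_i=360\dg$.
\end{lemma}
\begin{proof}
\emph{Bounds on the angles.} Fix $i$, and choose coordinates with $x_i=(0,0)$ and $u_i=(1,0)$. Write $x_{i+1}=(X',Y')$. Since $c_i=(b_i,0)$, inequality~\eqref{eq:ab} gives
\begin{equation}\label{eq:next}
(X'-1)^2+Y'^2<9,\qquad\text{and hence}\qquad X'>(d_i^2-8)/2,\quad |Y'|<3 .
\end{equation}
So $X'>1$ under (I) and $X'>1/2$ under (II). Thus $\theta_i$ is acute, with $\tan\theta_i<3$ and $\tan\theta_i<6$, respectively. Also $\alpha_i$ is acute and $\sin\alpha_i\le b_i/d_i<2/\beta$.

If two edges of $G$ at a vertex form an angle $\varphi$, then by convexity the squared distance between their other endpoints is at most $\max(16,\,32-32\cos\varphi)$. Under (II) this forces $\cos\varphi\le3/8$. We obtain the following bounds for all $i$, where $\psi$ is a strict lower bound on the angle between any two edges at a vertex.
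\[
\begin{array}{c|ccc}
 & \theta_i & \alpha_i & \psi\\\hline
\text{(I)} & <72\dg & <40\dg & 60\dg\\
\text{(II)} & <81\dg & <42\dg & 67\dg
\end{array}
\]
The edges $x_ix_{i+1}$ and $x_ix_{i-1}$ form the angles $\theta_i$ and $\alpha_{i-1}$ with $u_i$. Hence in both cases
\begin{equation}\label{eq:angles}
\psi<\theta_i+\alpha_{i-1}<2\psi\qquad\text{and}\qquad\theta_i>20\dg\qquad\text{for all }i.
\end{equation}

\emph{The walk always turns the same way.} In the coordinates above, neither $x_{i-1}$ nor $x_{i+1}$ lies on the horizontal axis. We claim that they lie on opposite sides of it. Suppose that both lie above it. With $a=a_{i-1}$, $b=b_{i-1}$ and $\omega=180\dg-\gamma_{i-1}=\theta_{i-1}+\alpha_{i-1}$, we have
\[
x_{i-1}=(X,Y)=(a+b\cos\omega,\ b\sin\omega).
\]
Here $20\dg<\omega<100\dg$ by~\eqref{eq:gamma} and~\eqref{eq:angles}. Moreover $0<Y<2$, and $2<X<4$ because $\alpha_{i-1}$ is acute and $3\le d_{i-1}<4$.

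Let $B$ be the closed quarter disc with center $(1,0)$ and corners $(4,0)$ and $(1,3)$. Both coordinates of $x_{i-1}-(1,0)$ are positive, so the distance from $x_{i-1}$ is maximized over $B$ at $(1,0)$, $(4,0)$ or $(1,3)$. The first two squared distances are less than $13$. The third is
\[
(a-1+b\cos\omega)^2+(3-b\sin\omega)^2 .
\]
This is convex in $(a,b)$. At the vertices of $\Delta$ it equals $10$, $10$, $14+4\cos\omega-6\sin\omega$ and $14+4\cos\omega-12\sin\omega$. It is therefore at most $14+4\cos20\dg-6\sin20\dg<15.71<3.97^2$.

So all of $B$ lies within distance $3.97$ of $x_{i-1}$. By~\eqref{eq:next}, the point $x_{i+1}$ lies in $B$ under (I), and within distance $1/2$ of $B$ under (II). This gives $|x_{i-1}x_{i+1}|<4$ and $|x_{i-1}x_{i+1}|<4.47<2\sqrt5$, respectively. Both contradict the monochromatic separation, and the claim follows.

Now $x_{i+1}-x_i=b_iu_i-a_iu_{i+1}$ and $x_{i-1}-x_i=a_{i-1}u_i-b_{i-1}u_{i-1}$. So the claim says that $\det(u_i,u_{i+1})$ and $\det(u_{i-1},u_i)$ have the same sign. This sign is therefore independent of $i$. Consequently the walk turns in the same direction at every vertex, and its angle at $x_i$ is $\theta_i+\alpha_{i-1}<180\dg$.

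\emph{The walk bounds a face.} The straight-line drawing of $G$ is plane. Indeed, if edges $st$ and $s't'$ with distinct starts $s,s'$ and distinct targets $t,t'$ met, we would have $|ss'|+|tt'|\le|st|+|s't'|<8$. By~\eqref{eq:angles}, no further edge at $x_i$ lies inside the angle $x_{i-1}x_ix_{i+1}$. Hence the pinwheel is the boundary walk of a face of its component of $G$. It is traversed once, since its edges are distinct. The signed turning angles of such a walk add up to $\pm360\dg$, and here they all have the same sign. Therefore
\[
360\dg=\sum_i(180\dg-\theta_i-\alpha_{i-1})=\sum_i(180\dg-\theta_i-\alpha_i)=\sum_i\gamma_i . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:acyclic}
Under each of (I), (II) and (III), the relation $\prec$ is acyclic.
\end{lemma}
\begin{proof}
Suppose that there is a pinwheel. Under (III), Lemma~\ref{lem:mean} gives $64\le3\mu^2<q(16-q)\le64$, which is absurd. Under (I) we have $N\ge4$ and all $\gamma_i>90\dg$, contrary to Lemma~\ref{lem:face}.

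Under (II) all $\gamma_i>80\dg$, so $N=4$ by Lemma~\ref{lem:face}. Then
\[
4q=|x_1x_3|^2+|x_2x_4|^2+|x_1-x_2+x_3-x_4|^2\ge2\mu^2\ge40 .
\]
Hence $q\ge10$ and $q(16-q)\le60\le3\mu^2$, contrary to Lemma~\ref{lem:mean}.
\end{proof}

\subsection{The algorithm}

Assume that $\prec$ is acyclic, and let $J$ be a maximum independent set of the bipartite graph $G$. The plan has three phases.
\begin{enumerate}
\item Move the robots on $S\setminus J$ to targets in $J$. All robots now stand on $J$.
\item Rearrange the robots within $J$.
\item Move robots from starts in $J$ to $T\setminus J$. This is the time reversal of the first phase, with $S$ and $T$ exchanged.
\end{enumerate}
The first phase follows a matching in $G$. We choose it so that a cyclic obstruction would yield a better matching. Exchange arguments of this kind are used with path lengths in~\cite{solovey-optimal,farhana}; our weights come from $\prec$ instead.

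\begin{lemma}\label{lem:matching}
If $\prec$ is acyclic, then the robots on $S\setminus J$ can be brought to distinct targets in $T\cap J$ with one move each, while the robots on $S\cap J$ rest.
\end{lemma}
\begin{proof}
Every set $Z\subseteq S\setminus J$ has at least $|Z|$ neighbors in $J$, since otherwise replacing these neighbors by $Z$ would give a larger independent set. By Hall's theorem, $S\setminus J$ can be matched into $T\cap J$. Give the edges of $G$ distinct integer ranks such that $f\prec e$ implies $\operatorname{rank}(f)<\operatorname{rank}(e)$. Among the matchings of $S\setminus J$ into $T\cap J$, let $M$ minimize $\sum_{e\in M}2^{\operatorname{rank}(e)}$. Write $M(x)$ for the edge of $M$ at $x$.

For $st\in M$, choose $p\in L(st)$ and join the paths from $s$ to $p$ and from $t$ to $p$ given by Lemma~\ref{lem:witness}(a). This route meets the aura of another target $t'$ only if $st'\prec st$, and the aura of another start $s'$ only if $s't\prec st$. In particular it avoids the auras of $S\cap J$, since these starts are not adjacent to $t\in J$.

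It therefore suffices to use the routes in an order that obeys the following rule. For every edge $f=st'\notin M$ from a matched start $s$ to a matched target $t'$ with $f\prec M(s)$ or $f\prec M(t')$, the route of $M(s)$ comes before the route of $M(t')$. In the first case this keeps $t'$ vacant while the robot from $s$ passes. In the second case it clears $s$ before the robot heading for $t'$ passes.

Suppose that these requirements contain a directed cycle. Its edges $f$, together with the edges of $M$ that they connect, form an alternating cycle in $G$. Each $f$ has smaller rank than one of its two neighbors on this cycle. So the edge of highest rank on the cycle belongs to $M$, and switching $M$ along the cycle decreases the sum. This contradiction shows that a valid order exists.
\end{proof}

In the second phase the sets $A(x)$, $x\in J$, are pairwise disjoint. This is the situation of Adler et al.~\cite{adler}. We combine their motion graph with the one-move-per-pebble argument of C\u{a}linescu, Dumitrescu and Pach~\cite{calinescu}.

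\begin{lemma}\label{lem:pebbles}
For any $I,I'\subseteq J$ of equal size, robots on $I$ can be brought to $I'$ with at most one move each.
\end{lemma}
\begin{proof}
Join $x,y\in J$ if some path in $F$ between them avoids the auras of $J\setminus\{x,y\}$. A path in $F$ between two members of $J$ visits a finite sequence of the disjoint connected sets $A(x)$, and consecutive members of this sequence are equal or joined. So the graph is connected. Take a spanning tree. A robot can traverse a path of the tree in one move if the other vertices of that path are vacant.

We use induction on the size of the tree. Let $x$ be a leaf. If $x\in I'$, bring the robot nearest to $x$ in the tree to $x$, leave it there, and delete $x$. The paths of the remaining tree edges avoid its aura. If $x\in I\setminus I'$, exchange $I$ and $I'$, apply the previous case, and reverse time. If $x\notin I\cup I'$, delete $x$.
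\end{proof}

\begin{theorem}\label{thm:single}
Consider a $(\mu,\beta)$-separated instance with all positions in one free space component. If (I), (II) or (III) holds, then there is a solution with at most three moves per robot, and it can be computed in $O(m(m+n)\log^2(m+n))$ time.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:acyclic} and~\ref{lem:matching}, each of $S$ and $T$ can be brought to an $m$-element subset of $J$ with at most one move per robot. Lemma~\ref{lem:pebbles} connects these two subsets.

There are $O(m)$ pairs of positions at distance less than $4$, and $O(m)$ pairs of edges with a common endpoint. Each adjacency and each precedence can be read off the overlay of $F$ with at most three circles, in $O((m+n)\log(m+n))$ time. The set $J$ is obtained from a maximum matching in $O(m^2)$ time.

To find $M$, scan the edges between $S\setminus J$ and $T\cap J$ by decreasing rank, and discard an edge whenever $S\setminus J$ can still be matched without it. This takes one augmenting-path search per edge, so $O(m^2)$ time in total. The tree in Lemma~\ref{lem:pebbles} is found by a search in the overlay of $F$ with the auras of $J$, which has complexity $O(m(m+n))$.

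We now know the endpoints and the order of at most $3m$ moves. Each move is computed as a single-robot problem, with the resting robots as obstacles, in $O((m+n)\log^2(m+n))$ time.
\end{proof}

\section{Multiple free space components}
\label{sec:multiple}

Robots in different components of $\F$ can still collide through a door. We split the instance at a door and solve the two sides one after the other. Sometimes neither order avoids all interference. In that case we show that a suitable resting robot can be added to the obstacle space.

Say that a position $x$ \emph{reaches across} a door if its aura contains a free point on the other side. The following is a version of the interference lemma of Adler et al.~\cite{adler}.

\begin{lemma}\label{lem:reach}
A position that reaches across a door is at distance less than $2$ from the midpoint of the door. Hence, for $\mu\ge4$, at most one start and at most one target reach across it.
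\end{lemma}
\begin{proof}
Let $o$ be the midpoint, and let $p\in\D_2(x)$ be a free point on the other side from $x$. The segment $\seg{xp}$ avoids $\Ob$, so it crosses the door at a point $c$. The nearer endpoint of the door is at distance less than $1-|co|$ from $c$, and at least $1$ from $p$. Hence $|cp|>|co|$, and $|xo|\le|xc|+|co|<|xp|<2$.
\end{proof}

Let $x$ reach across a door. We call $x$ \emph{harmful} if there are two free points on the other side, both at distance at least $3$ from $x$, that are connected in $\F$ but not in $\F\setminus\D_2(x)$. The next lemma takes the place of the lemma on remote blockers in~\cite{banyassady}. It applies to all components beyond the door at once, and to obstacle spaces that already contain resting robots.

\begin{lemma}\label{lem:harmful}
Two harmful positions on the same side of a door are at distance less than $3$.
\end{lemma}
\begin{proof}
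Let the door have endpoints $k=(-\lambda,0)$ and $k'=(\lambda,0)$ with $0<\lambda<1$, and let the side in question adjoin it from above. A position that reaches across from this side lies above the horizontal axis. We show that a harmful position $x$ satisfies $|x|<\sqrt3$ and makes an angle of less than $60\dg$ with the upward direction. Any two points of this open sector are at distance less than $3$.

\emph{An obstacle point behind the door.} Let $z,z'$ be two points that show that $x$ is harmful, and let $\pi$ be a path in $\F$ from $z$ to $z'$. Let $p$ and $p'$ be the points of the circle $\partial\D_2(x)$ at which $\pi$ first enters and last leaves $\D_2(x)$. For every point $r$ of $\pi$ in $\D_2(x)$, the segment $\seg{xr}$ avoids $\Ob$ and crosses the door. So $p$ and $p'$ lie in the closed cone $kxk'$.

The arc of the circle between $p$ and $p'$ in this cone is not entirely free, for otherwise $z$ and $z'$ would be connected in $\F\setminus\D_2(x)$. Hence it meets $\D_1(w)$ for some $w\in\Ob$, and $|xw|<3$. As $\D_1(w)$ contains neither $p$ nor $p'$, the direction from $x$ to $w$ lies strictly between the directions to $p$ and $p'$. After exchanging $z$ and $z'$ if necessary, all points $r,r'$ of $\pi$ in $\D_2(x)$ close enough to $p,p'$ are seen from $x$ in the strict angular order $k,r,w,r',k'$.

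We claim that $|kw|\ge2$. Suppose not. We have $|xk|<3$ by Lemma~\ref{lem:reach}, and $|xw|<3$. By Observation~\ref{obs:segments}, the boundary of the triangle $xkw$ then contains no point of $\F\setminus\D_2(x)$. The triangle lies in $\D_3(x)$, so $z$ is outside it. Hence $p$ is outside it, and so is $r$ if it is close enough to $p$. It follows that $\seg{xr}$ crosses $\seg{kw}$ transversally.

Consider the closed curve formed by $\seg{xr}$, the part of $\pi$ from $r$ to $r'$, and $\seg{r'x}$. It avoids $\Ob$. It crosses $\seg{kw}$ exactly once, because $\pi$ is free and $r'$ lies outside the cone $kxw$. So its winding numbers around $k$ and $w$ differ, although $\Ob$ is connected. This proves $|kw|\ge2$, and symmetrically $|k'w|\ge2$.

The triangle bounded by the door, $\seg{xr}$ and $\seg{xr'}$ has a boundary that avoids $\Ob$. As $\Ob$ is connected and unbounded, this triangle does not contain $w$. Thus $\seg{xw}$ crosses the door at a point $c=(\xi,0)$.

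\emph{The location of $x$.} Put $\nu=|cw|$ and $h=\lambda^2-\xi^2\in(0,1)$. Write $x=c+\tau(c-w)$, so that $\tau>0$ and $(1+\tau)\nu<3$. From $|kw|,|k'w|\ge2$ we get
\[
|w|^2\ge4-\lambda^2
\qquad\text{and}\qquad
\nu^2=\frac{(\lambda-\xi)|kw|^2+(\lambda+\xi)|k'w|^2}{2\lambda}-h\ge4-h .
\]
Hence $\tau<3/\sqrt{4-h}-1\le\frac12+\frac h4$, where the last inequality holds at $h=0$ and $h=1$ and then follows by convexity. Also $\tau(1+\tau)\nu^2<9\tau/(1+\tau)\le1+4\tau$, since $(1-2\tau)^2\ge0$. Therefore
\begin{align*}
|x|^2&=(1+\tau)\xi^2-\tau|w|^2+\tau(1+\tau)\nu^2\\
&<1+\xi^2+\tau(\lambda^2+\xi^2)\ \le\ 1+\xi^2+\lambda^2+\tfrac h2\ \le\ 1+2\lambda^2\ <\ 3 .
\end{align*}
Let $X$ be the first coordinate of $x$. From $|xk|,|xk'|\ge1$ we get $2\lambda|X|\le|x|^2-(1-\lambda^2)$. Using $|x|^2<1+2\lambda^2$, we conclude that
\[
\frac{|X|}{|x|}\le\frac1{2\lambda}\Bigl(|x|-\frac{1-\lambda^2}{|x|}\Bigr)
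<\frac{3\lambda}{2\sqrt{1+2\lambda^2}}<\frac{\sqrt3}2 .
\]
So $x$ lies in the stated sector.
\end{proof}

To turn a resting robot into an obstacle, we must keep the obstacle space connected. We do so by attaching the robot to it with a segment.

\begin{lemma}\label{lem:tether}
Let $x$ reach across a door. One can add the closed unit disc around $x$ and one segment to $\Ob$ so that the resulting set $\Ob'$ is connected, and so that on the other side of the door the free space of $\Ob'$ coincides with $\F\setminus\D_2(x)$.
\end{lemma}
\begin{proof}
Use the coordinates of the previous proof. Let $\sigma$ be the vertical segment from $x+(0,1)$ up to the first point of $\Ob$, and add $\sigma$ and the disc. Then $\Ob'$ is connected, and the disc removes exactly $\D_2(x)$ from the free space.

Suppose that a point $p\in\F$ on the other side is at distance less than $1$ from some $r\in\sigma$. Then $\seg{pr}$ avoids $\Ob$, and $r$ lies on the side of $x$. So $\seg{pr}$ meets the door. This is impossible, because $r$ is at height more than $1$ above the door.
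\end{proof}

We can now prove the characterization.

\begin{theorem}\label{thm:main}
Let $\mu\ge2$ and $\beta\ge0$. Every balanced $(\mu,\beta)$-separated instance of unlabeled motion planning for unit discs in a simple polygon has a solution if and only if
\[
\mu\ge4\ \text{ and }\ \beta\ge\sqrt{10},\qquad\text{or}\qquad\mu\ge2\sqrt5\ \text{ and }\ \beta\ge3 .
\]
In both cases, for $m$ robots and $n$ polygon edges, a solution with at most three moves per robot can be computed in $O(m(m+n)\log^2(m+n))$ time.
\end{theorem}
\begin{proof}
If neither condition holds, then $\mu<4$, or $\beta<3$, or both $\mu<2\sqrt5$ and $\beta<\sqrt{10}$. Lemmas~\ref{lem:mu}, \ref{lem:beta} and~\ref{lem:counterexample} give unsolvable instances in these three cases.

Now assume (I) or (II). We use induction on the number of robots, for all obstacle spaces admitted in Section~\ref{sec:definitions}. Call a component of $\F$ \emph{occupied} if it contains a position. If no position has an aura that meets an occupied component other than its own, we apply Theorem~\ref{thm:single} to the occupied components one after the other.

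Otherwise, Lemma~\ref{lem:door} gives a door with an occupied component on each side. The positions on each side form a balanced instance with fewer robots. We solve one side first, while the robots of the second side rest on their starts. We then solve the second side, while those of the first rest on their targets. A resting robot can obstruct the other side only if its position reaches across the door. By Lemma~\ref{lem:reach}, at most one start $s$ and one target $t$ do so.

Unless $s$ and $t$ both exist and lie on the same side, we can choose the order so that $s$, if it exists, is on the first side, and $t$, if it exists, is on the second. Then no resting robot obstructs the other side, and we concatenate the two plans given by induction.

Suppose that $s$ and $t$ lie on the same side, which we call the near side. No position on the far side reaches across, so the plan for the near side can be run first or second. Since $|st|\ge3$, Lemma~\ref{lem:harmful} shows that some $x\in\{s,t\}$ is not harmful. Let $\Ob'$ be the obstacle space given by Lemma~\ref{lem:tether} for $x$. All positions on the far side are at distance at least $3$ from $x$. So they are free for $\Ob'$, and two of them lie in the same free space component for $\Ob'$ exactly when they do for $\Ob$.

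These positions thus form a balanced instance for $\Ob'$. By induction it has a solution, and this solution avoids the aura of $x$. We run it first if $x=s$, and second if $x=t$. While it runs, the only robot of the near side that reaches across is the one at $x$. The combined plan is therefore collision-free. Each robot takes part in exactly one application of Theorem~\ref{thm:single}, so it makes at most three moves.

The applications of Theorem~\ref{thm:single} take $O(m(m+n)\log^2(m+n))$ time in total. The recursion has $O(m)$ nodes, and we spend $O((m+n)\log^2(m+n))$ further time at each, as follows. We overlay $\F$ with the auras of the starts, and separately with those of the targets. Auras of one type are disjoint, so each overlay has complexity $O(m+n)$ by~\cite{kedem}. This yields a position $x$ and a point $p\in\D_2(x)$ of another occupied component, if there is such a pair.

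The two intersecting discs in the proof of Lemma~\ref{lem:discs} for $\seg{xp}$, and with them a door, are found by comparing the lower envelope of the upper discs with the upper envelope of the lower discs. These are envelopes of $O(m+n)$ segments and circular arcs, which can be computed within the stated time~\cite{sharir}. Finally, we compute $\F\setminus\D_2(s)$ and $\F\setminus\D_2(t)$ if needed, and select one that does not disconnect positions of the far side. This is the only property of $x$ that the argument uses.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For balanced instances in simple polygons, the separations that guarantee a solution have exactly two minimal pairs, $(4,\sqrt{10})$ and $(2\sqrt5,3)$. Every pair outside the region they span already fails for two robots.

A small gap remains when all positions lie in one free space component. Lemmas~\ref{lem:counterexample} and~\ref{lem:mu} and Theorem~\ref{thm:single} settle this case except for $2\sqrt5\le\mu<8/\sqrt3$ with $\beta<3$. In that range our argument does not exclude longer pinwheels. Resolving them may require robots to wait at points that are neither starts nor targets.

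Two algorithmic questions also remain open. Does one move per robot always suffice under (I) or (II)? And can the logarithmic factors be removed, to match the running time that Adler et al.\ achieve for $\mu=\beta=4$?

\end{document}
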